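\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,enumitem,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\T}{^\top}
\newcommand{\ks}{\kappa^\star}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\def\algo/{{\scshape Coded Tracking Feedback}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Distributed Aggregative Feedback Optimization\\ with the Fewest Conserved Quantities}
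\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In aggregative feedback optimization, dynamic agents seek a steady state minimizing a cost that couples them through an aggregate of dimension $d$. The distributed law of Carnevale, Mimmo, and Notarstefano conserves $2d$ linear quantities, and an error in any of them is never corrected. We ask how many of these quantities are forced by the communication network, and we determine the number exactly for every network of scalar channels. Under any smooth time-invariant law that tracks the optimum with bounded states and a convergent linearization, the limit of every agent depends on the initial state in at least that many directions. Conversely, we construct \algo/, which conserves exactly that many quantities and steers nonlinear agents to the stationary set of a nonconvex cost. At the original message length, the number is $2d$ on a line of four or more agents, $d$ on a long undirected ring, at most $\lceil 2d/\Delta\rceil$ on a $\Delta$-connected digraph, and one on almost every large graph.
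\end{abstract}

\section{Introduction}

Many distributed controllers are exact only because a network-wide sum of their states starts at zero and stays there. A restart or a corrupted message changes this sum, and the team then settles at a wrong configuration. A representative case is the {\scshape Aggregative Tracking Feedback} of~\cite{source}. For an aggregate in $\R^d$, each agent broadcasts $2d$ numbers, and two auxiliary states must satisfy $\sum_i w_i=\sum_i z_i=0$. This paper asks how many of these $2d$ scalar constraints are unavoidable with the available communication. The related work concerns (i) aggregative optimization and (ii) the robustness and the message size of consensus estimators.

Aggregative optimization was formulated in~\cite{li}. Its feedback version with nonlinear plants and nonconvex costs is solved in~\cite{source} by timescale separation, in the spirit of~\cite{hauswirth}. Later works treat unknown costs~\cite{brumali,mehrnoosh} and make the consensus mechanism an interchangeable block~\cite{unifying}.

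The standard estimators of an average in $\R^r$ fall in three groups~\cite{tutorial,george}. Those in the first broadcast $r$ numbers and rely on $r$ conserved quantities. Proportional-integral estimators need no initialization but broadcast $2r$ numbers~\cite{freeman}. Self-healing schemes broadcast $r$ numbers and let internal states grow without bound, a trade-off discussed for Laplacian-based methods in~\cite{ridgley}. Mixing the first two designs coordinate by coordinate gives $\kappa$ conserved quantities at message length $2r-\kappa$. On the side of short messages,~\cite{zhu} studies agreement through fixed low-rank projections. The method of~\cite{rostami} sends one time-varying projection and retains a full zero-sum initialization. For digital networks,~\cite{zhou} bounds the rate at which sums can be computed. Dimension counts as lower bounds on communication go back at least to~\cite{abelson}.

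Our contribution is an exact answer for every network. We define a combinatorial index $\ks$ and prove that it is the least number of conserved quantities. The lower bound covers nonlinear controllers of any order that know the whole network. It also shows that the effect of a wrong initialization cannot be kept away from any agent. The matching law, \algo/, converges in the nonconvex setting of~\cite{source}. On a $\Delta$-connected digraph with message length $k\ge 2d$, it replaces the trade-off $k+\kappa=4d$ described above by
\[
k+\kappa=2d+\lceil 2d/\Delta\rceil,
\]
which is optimal on large $\Delta$-regular digraphs. In particular, on a $2$-connected graph one of the two vector constraints of~\cite{source} can be removed without lengthening the messages. On a line of four or more agents, not even one scalar constraint can be removed. We know of no earlier result that determines how many conserved quantities a network requires.

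The construction uses classical theorems of Rado~\cite{rado}, Whiteley~\cite{whiteley}, and Wang and Davison~\cite{wang}. Letting an agent assemble a vector from projections sent by different neighbors is an idea from network coding~\cite{fragouli}.

Section~\ref{sec:problem} defines the model and the index. Section~\ref{sec:algo} gives the law and the main results, which are proved in Section~\ref{sec:analysis}. Section~\ref{sec:robots} applies them to a robotic team. The lemmas and corollaries are proved in the appendices.

\paragraph*{Notation} We write $\col(\cdot)$ for stacking and $\bar v:=\frac1N\sum_i v_i$ for the mean of $v_1,\dots,v_N$. The two halves of $y\in\R^{2d}$ are $y'$ and $y''$. The gradient of a vector-valued map is its transposed Jacobian, and $\nabla_1,\nabla_2$ are partial gradients. For numbers $a_i$ and a set $S$, we put $a(S):=\sum_{i\in S}a_i$. Throughout, $r:=2d$ and $\rho:=r-\kappa$.

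\section{Problem Formulation and Preliminaries}\label{sec:problem}

The agents form the set $\cV=\{1,\dots,N\}$, with $N\ge2$. Agent $i$ has a plant $\dot x_i=p_i(x_i,u_i)$ with steady-state map $h_i$. The team seeks a stationary point of $\Phi(u):=F(h(u))$, where $h(u):=\col(h_1(u_1),\dots,h_N(u_N))$ and
\[
F(x):=\sum_{i=1}^N f_i(x_i,\sigma(x)),\qquad \sigma(x):=\frac1N\sum_{i=1}^N\phi_i(x_i)\in\R^d .
\]
We adopt the hypotheses of~\cite{source}, with all derivatives taken to be continuous.

\begin{assumption}\label{ass:plant}
The maps $p_i$ and $h_i$ are globally Lipschitz, $h_i$ is $C^1$, and $p_i(h_i(u_i),u_i)=0$. There are $\delta_1,\delta_2>0$ such that, under any constant input, $\norm{x_i(t)-h_i(u_i)}\le\delta_1e^{-\delta_2t}\norm{x_i(0)-h_i(u_i)}$.
\end{assumption}

\begin{assumption}\label{ass:cost}
The maps $f_i$ and $\phi_i$ are $C^1$. The maps $\phi_i$, $\nabla f_i$, and $\nabla F$ are globally Lipschitz, and $\Phi$ is radially unbounded.
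\end{assumption}

A \emph{network} is a finite set $\cC$ of channels. Channel $e$ carries one real signal $m_e(t)$ from its sender to an audience $\cV_e\subseteq\cV$, which includes the sender. Agent $i$ sends on the channels in $\cC_i$, and $k_i:=|\cC_i|$. In the \emph{broadcast network} $(\GG,k)$ of a digraph $\GG$, each agent has $k$ channels, all heard by its out-neighbors. The law of~\cite{source} runs on $(\GG,2d)$.

For $U\subseteq\cV$, let $\out(U)$ count the channels sent from $U$ and heard by some agent outside $U$. For $\cI\subseteq\cC$, let $\cI[U]:=\{e\in\cI\mid\cV_e\subseteq U\}$.

\begin{definition}\label{def:index}
Let $\kappa\in\{0,\dots,r\}$. The network is \emph{$\kappa$-admissible} if some set $\cI$ of $(r-\kappa)(N-1)$ channels satisfies
\begin{equation}\label{eq:adm}
0\le(r-\kappa)(|U|-1)-|\cI[U]|\le\out(U)-r\qquad\text{for all }\emptyset\ne U\subsetneq\cV .
\end{equation}
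The index $\ks$ is the least such $\kappa$, or $\infty$ if there is none.
\end{definition}

A law meant for all problems must in particular solve the following \emph{test problem}, on which we state the lower bound. Let $x_i\in\R^{2d}$ and
\begin{equation}\label{eq:test}
\dot x_i=-x_i+u_i,\qquad\phi_i(x_i)=x_i',\qquad f_i(x_i,\sigma)=\tfrac12\norm{x_i-\theta_i}^2+\tfrac12\sigma\T x_i'',
\end{equation}
where $\theta_i\in\R^r$ is private to agent $i$. Let $\Sigma$ be the matrix that swaps the two halves of a vector. Then $\nabla_{x_i}F=x_i-\theta_i+\frac12\Sigma\bar x$. Hence $F$ is strongly convex, and its minimizer $x^\star(\theta)$ is given by
\begin{equation}\label{eq:opt}
\Gamma(\theta_i-x_i^\star(\theta))=\bar\theta,\qquad\text{with $\Gamma:=I+2\Sigma$ invertible.}
\end{equation}
A \emph{law} for~\eqref{eq:test} is any closed loop of the form
\begin{equation}\label{eq:law}
\dot\chi_i=g_i\big(\chi_i,(m_e)_{e:\,i\in\cV_e},\theta_i\big),\qquad m_e=\mu_e(\chi_i,\theta_i)\quad(e\in\cC_i),\qquad x_i=o_i(\chi_i,\theta_i).
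\end{equation}
Here $\chi_i$ collects the plant and controller states of agent $i$ and has any finite dimension. The maps are $C^1$ and may depend on the whole network.

\begin{definition}\label{def:regular}
The law~\eqref{eq:law} is \emph{regular} if the following hold.
\begin{enumerate}[label=(R\arabic*)]
\item There are $c>0$ and a function $\epsilon(t)\to0$ such that, for all small $\theta$, the solution from $\chi(0)=0$ satisfies $\norm{\chi(t)}\le c\norm\theta$ and $\norm{x(t)-x^\star(\theta)}\le\epsilon(t)\norm\theta$ for all $t\ge0$.
\item The limit $P:=\lim_{t\to\infty}e^{Jt}$ exists, where $J$ is the closed-loop Jacobian in $\chi$ at $(\chi,\theta)=0$.
\end{enumerate}
Its \emph{number of conserved quantities} is $\rank P$. The \emph{bias rank} of agent $i$ is $\kappa_i:=\rank(O_iP)$, where $O_i:=\partial x_i/\partial\chi$ at the origin.
\end{definition}

Condition (R1) says that a team at rest follows a small change of the costs with bounded states. A local reset depending smoothly on $\theta_i$ is covered by shifting the coordinate $\chi_i$. By (R2), $\rank P$ is the number of independent linear first integrals of the linearization. The bias rank counts the directions in which initial errors move the limit of $x_i$ in that linearization. Clearly $\kappa_i\le\min\{r,\rank P\}$.

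For suitable gains, the law of~\cite{source} is regular with $\rank P=2d$. For $\theta=0$ its limit satisfies $(I+\frac12\Sigma)x_i=-\col(\bar z(0),\frac12\bar w(0))$, so every agent has bias rank $2d$.

\section{\algo/}\label{sec:algo}

To follow the gradient of $\Phi$, agent $i$ needs an estimate $y_i\in\R^r$ of the mean of the vectors
\[
v_j:=\col\big(\phi_j(x_j),\nabla_2f_j(x_j,\hat\sigma_j)\big),
\]
where $\hat\sigma_j$ is a local estimate of $\sigma(x)$. The estimates $y_i$ are exact when they agree and $\sum_i(y_i-v_i)=0$. The law of~\cite{source} spends all channels on agreement and obtains the zero sum by conservation. In a well-connected network, agreement needs fewer channels. We use the remaining ones to enforce part of the zero sum explicitly.

Let $\cI$ satisfy Definition~\ref{def:index}, and choose any subspace $W\subseteq\R^r$ of dimension $\kappa$. Conservation will be used only along $W$. For nonempty $U\subseteq\cV$, define
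\begin{equation}\label{eq:Z}
Z(U):=\Big\{\nu\in(W^\perp)^N\ \Big|\ \sum\nolimits_i\nu_i=0,\ \ \nu_i=0\text{ for }i\notin U\Big\},\qquad\dim Z(U)=\rho(|U|-1).
\end{equation}
The law has two ingredients, whose existence is shown in Lemma~\ref{lem:code}.
\begin{enumerate}[label=(P\arabic*)]
\item Vectors $D_e=\col(D_{e,1},\dots,D_{e,N})\in Z(\cV_e)$, for $e\in\cI$, that form a basis of $Z(\cV)$.
\item Vectors $b_e\in\R^r$, for $e\notin\cI$, and linear functions $E_i$ and $\Lambda_i$, with values in $\R^{k_i}$ and $W$, of $y_i$ and the signals $m_e$ with $e\notin\cI$ and $i\in\cV_e$. They satisfy $\sum_i\Lambda_i\equiv0$. Moreover, all $E_i$ and $\Lambda_i$ vanish if and only if there is $\eta\in\R^r$ with $y_i=\eta$ for all $i$ and $m_e=b_e\T\eta$ for all $e\notin\cI$.
\end{enumerate}
Agent $i$ stores $\xi_i:=\col(y_i,(m_e)_{e\in\cC_i})$, a state $\zeta_i\in W$, and a compensator state $\psi_i$. It evaluates the residual
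\begin{equation}\label{eq:res}
\varepsilon_i:=\col\Big(y_i-v_i-\zeta_i+\sum_{e\in\cI}D_{e,i}m_e,\ E_i\Big),
\end{equation}
which has the same dimension as $\xi_i$ and involves only locally available signals. Algorithm~\ref{alg} gives the closed loop, with constant matrices $K_i$ and gains $\alpha_1,\alpha_2>0$. By (P2), it conserves the $\kappa$ coordinates of $\sum_i\zeta_i$.

\begin{algorithm}[h]
\caption{\algo/ at agent $i$}\label{alg}
Initialization: $\zeta_i(0)=0$, all other states arbitrary.
\begin{subequations}\label{eq:loop}
\begin{align}
\dot x_i&=p_i(x_i,u_i)\\
\dot u_i&=-\alpha_1\nabla h_i(u_i)\big(\nabla_1f_i(x_i,\hat\sigma_i)+\nabla\phi_i(x_i)y_i''\big)\label{eq:u}\\
\dot{\hat\sigma}_i&=y_i'-\hat\sigma_i\\
\alpha_2\col(\dot\xi_i,\dot\psi_i)&=K_i\col(\varepsilon_i,\psi_i)\label{eq:xi}\\
\alpha_2\dot\zeta_i&=\Lambda_i\label{eq:zeta}
\end{align}
\end{subequations}
\end{algorithm}

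\begin{theorem}\label{th:upper}
Let the network be $\kappa$-admissible and let $\dim W=\kappa$. There are data satisfying (P1) and (P2), and matrices $K_i$, depending only on the network and $W$, with the following property. Under Assumptions~\ref{ass:plant} and~\ref{ass:cost}, there are $\bar\alpha_1,\bar\alpha_2>0$ such that, for $\alpha_1\in(0,\bar\alpha_1)$ and $\alpha_2\in(0,\bar\alpha_2)$, every solution of~\eqref{eq:loop} with $\sum_i\zeta_i(0)=0$ is bounded and satisfies
\begin{equation}\label{eq:limit}
\nabla\Phi(u(t))\to0,\qquad x(t)-h(u(t))\to0,\qquad\hat\sigma_i(t)-\sigma(x(t))\to0 .
\end{equation}
Each local minimizer of $\Phi$ that is an isolated stationary point gives an equilibrium that is asymptotically stable relative to $\{\sum_i\zeta_i=0\}$. On the test problem, the law is regular and has exactly $\kappa$ conserved quantities.
\end{theorem}

\begin{theorem}\label{th:lower}
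If some agent has bias rank at most $\kappa\le r$ under a regular law, then the network is $\kappa$-admissible. Hence every regular law satisfies
\[
\rank P\ge\kappa_i\ge\ks\qquad\text{for all }i\in\cV .
\]
\end{theorem}

The proofs are in Sections~\ref{sec:upper} and~\ref{sec:lower}. Together, the theorems identify $\ks$ as the least number of conserved quantities and also as the least bias rank of each agent. They further show that admissibility is preserved when $\kappa$ increases. Taking $\kappa=r$ in~\eqref{eq:adm}, we see that $\ks$ is finite exactly when $\out(U)\ge2d$ for all $\emptyset\ne U\subsetneq\cV$.

The next two results, proved in Appendix~\ref{app:cor}, evaluate the index. A digraph is $\Delta$-connected if $N>\Delta$ and it stays strongly connected when fewer than $\Delta$ vertices are deleted.

\begin{corollary}\label{cor:broadcast}
Consider the broadcast network $(\GG,k)$, with $\GG$ strongly connected and $k\ge2d$.
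\begin{enumerate}[label=(\roman*)]
\item If $\GG$ is $\Delta$-connected, then $\ks\le\max\{0,\lceil2d/\Delta\rceil-(k-2d)\}$. Equality holds if, in addition, all in- and out-degrees equal $\Delta$ and $N>2d(\Delta+1)$.
\item On a directed ring ($\Delta=1$) or an undirected ring ($\Delta=2$) with $N\ge3$, $\ks$ is the least integer $\kappa\ge0$ such that
\begin{equation}\label{eq:regular}
(2d-\kappa)(N-\Delta-1)\le N\big(\Delta(k-2d)+(\Delta-1)\kappa\big).
\end{equation}
For $k=2d$, this gives $2d$ and $\lceil2d(N-3)/(2N-3)\rceil$, respectively.
\item If $\GG$ is undirected and has a bridge with at least two agents on each side, then $\ks\ge\max\{0,6d-2k\}$. Equality holds on a line with $N\ge4$.
\item If $k=2d$ and no agent is heard by all others, then $\ks\ge1$.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor:wires}
Let $\kappa\in\{0,\dots,2d\}$. Among point-to-point networks ($|\cV_e|=2$ for all $e$) with $\ks\le\kappa$, the least number of channels is $4d(N-1)-\kappa(N-2)$. Thus each conserved quantity saves exactly $N-2$ channels.
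\end{corollary}

\begin{remark}\label{rem:bias}
The effect of a wrong initialization is explicit. Let $\beta:=\bar\zeta(0)\in W$. Replacing $\zeta_i$ by $\zeta_i-\beta$ turns~\eqref{eq:loop} into the correctly initialized law for the data $\phi_i+\beta'$ and $f_i(x_i,\sigma)+\sigma\T\beta''$. The designer therefore selects, through $W$, which perturbations of the problem can occur. If $\kappa\le d$, the choice $W\subseteq\{0\}\times\R^d$ leaves the aggregate unaffected.
\end{remark}

\begin{remark}
Theorem~\ref{th:lower} does not cover growing internal states~\cite{ridgley} or time-varying encoders~\cite{rostami}. The design in Theorem~\ref{th:upper} is carried out offline for a fixed network, and we do not optimize its order or speed. The arguments about the estimator never use that $r$ is even, so they also determine the least number of conserved quantities for dynamic average consensus in any $\R^r$.
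\end{remark}

\section{Closed-Loop System Analysis}\label{sec:analysis}

The analysis has three steps.
\begin{enumerate}[label=(\roman*)]
\item We describe the rest points of our estimator and of an arbitrary regular law.
\item We state three lemmas that construct the estimator and bound its errors, and two lemmas that constrain the signals of any regular law.
\item We deduce Theorem~\ref{th:upper} from a Lyapunov function, and Theorem~\ref{th:lower} from the Cauchy--Binet formula, which selects the set $\cI$.
\end{enumerate}

\subsection{System Reformulation}\label{sec:reform}

Let $z:=\col(\xi,\psi,\zeta)$ and $\cS:=\{z\mid\sum_i\zeta_i=0\}$, and assume (P1) and (P2). For each $v$, the equations
\begin{equation}\label{eq:static}
\varepsilon_i=0,\qquad\Lambda_i=0,\qquad\psi_i=0\qquad(i\in\cV)
\end{equation}
have exactly one solution in $\cS$. Indeed, (P2) gives $y_i=\eta$ and $m_e=b_e\T\eta$ for $e\notin\cI$. Summing the first block of~\eqref{eq:res} over $i$ gives $\eta=\bar v$. What remains is $v_i-\bar v=-\zeta_i+\sum_{e\in\cI}D_{e,i}m_e$. Its component in $W$ determines $\zeta$, and by (P1) its component in $W^\perp$ has a unique solution $(m_e)_{e\in\cI}$.

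Call this solution $\Pi v$. It is linear in $v$ and is an equilibrium of~\eqref{eq:xi}--\eqref{eq:zeta}. These equations therefore take the form
\begin{equation}\label{eq:est}
\alpha_2\dot z=A(z-\Pi v),\qquad\im A\subseteq\cS .
\end{equation}
We use the errors $\tilde x:=x-h(u)$, $\tilde\sigma_i:=\hat\sigma_i-\sigma(x)$, and $\tilde z:=z-\Pi v$.

Now consider any regular law, and replace all maps in~\eqref{eq:law} by their linearizations at the origin. Signals are measured from their rest values. The closed loop becomes $\dot\chi=J\chi+B\theta$. Differentiating the solution in (R1) with respect to $\theta$ shows that $\int_0^te^{J\tau}B\,d\tau$ is bounded. Its product with $P$ is $tPB$, so $PB=0$. Thus $e^{Jt}B$ decays exponentially, and
\begin{equation}\label{eq:Xi}
\Xi:=\int_0^\infty e^{J\tau}B\,d\tau=\lim_{s\downarrow0}(sI-J)^{-1}B,\qquad J\Xi+B=0 .
\end{equation}
We call $\chi=\Xi\theta$ the \emph{nominal rest point} and denote its signals by $m(\theta)$. Define $Y_i:=\Gamma(\theta_i-x_i)$, a linear function of $(\chi_i,\theta_i)$. By (R1) and~\eqref{eq:opt}, $Y_i=\bar\theta$ at the nominal rest point. Any other rest point differs from it by an element of $\ker J=\im P$. Hence
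\begin{equation}\label{eq:bias}
Y_i-\bar\theta\in\im(\Gamma O_iP)\qquad\text{at every rest point.}
\end{equation}

\subsection{Preparatory Results}

\begin{lemma}\label{lem:code}
If $\cI$ satisfies Definition~\ref{def:index}, then there are data satisfying (P1) and (P2).
\end{lemma}

See Appendix~\ref{app:code}. The delicate point is that the agreement equations must have exactly $\kappa$ independent linear relations, and that every nonzero relation must involve every agent. These relations become the conservation laws.

\begin{lemma}\label{lem:stab}
Given (P1) and (P2), the dimensions of the $\psi_i$ and the matrices $K_i$ can be chosen so that the restriction of $A$ to $\cS$ is Hurwitz.
\end{lemma}

See Appendix~\ref{app:stab}. We fix such a choice from now on.

\begin{lemma}\label{lem:err}
Under Assumptions~\ref{ass:plant} and~\ref{ass:cost}, there are a Lipschitz function $R$ of the state and constants $c_1,\dots,c_5,\bar\alpha_2>0$, all independent of the gains, with the following property. For $\alpha_2<\bar\alpha_2$, almost everywhere along each solution of~\eqref{eq:loop} with $z(0)\in\cS$,
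\begin{subequations}
\begin{gather}
c_1\norm{\col(\tilde x,\tilde\sigma,\tilde z)}\le R\le c_2\norm{\col(\tilde x,\tilde\sigma,\tilde z)},\label{eq:R1}\\
\dot R\le-c_3R+c_4\norm{\dot u},\label{eq:R2}\\
\norm{\dot u+\alpha_1\nabla\Phi(u)}\le\alpha_1c_5R.\label{eq:R3}
\end{gather}
\end{subequations}
\end{lemma}

See Appendix~\ref{app:err}. The last two lemmas concern the linearization of an arbitrary regular law. The first says that a group with few outgoing channels must settle many changes of its parameters internally.

\begin{lemma}\label{lem:silent}
Let $\emptyset\ne U\subsetneq\cV$. Let $\Theta_U$ be the space of all $\theta$ that vanish outside $U$, have $\bar\theta=0$, and satisfy $m_e(\theta)=0$ for all $e\notin\cC[U]$. Then $\dim\Theta_U\ge r|U|-\out(U)$.
\end{lemma}

See Appendix~\ref{app:silent}. The second lemma says that if a single agent is unbiased in some directions, then in those directions the parameters of all agents are transported by the steady-state signals.

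\begin{lemma}\label{lem:flow}
Suppose that $W\supseteq\im(\Gamma O_jP)$ for some agent $j$, and define $Z$ by~\eqref{eq:Z}. There are vectors $D_e\in Z(\cV_e)$, $e\in\cC$, such that
\begin{equation}\label{eq:flow}
\theta=\sum_{e\in\cC}D_e\,m_e(\theta)\qquad\text{for all }\theta\in Z(\cV).
\end{equation}
\end{lemma}

See Appendix~\ref{app:flow}.

\subsection{Proof of Theorem~\ref{th:upper}}\label{sec:upper}

Use the data of Lemmas~\ref{lem:code}--\ref{lem:err}. Put $V:=\Phi(u)+R^2/2$ and $g:=\norm{\nabla\Phi(u)}$. By~\eqref{eq:R2} and~\eqref{eq:R3}, almost everywhere
\[
\dot V\le-\alpha_1g^2+\alpha_1(c_4+c_5)gR-(c_3-\alpha_1c_4c_5)R^2 .
\]
Let $\bar\alpha_1:=c_3/\big(2c_4c_5+(c_4+c_5)^2\big)$. For $\alpha_1<\bar\alpha_1$, Young's inequality gives
\begin{equation}\label{eq:V}
\dot V\le-\tfrac{\alpha_1}{2}g^2-\tfrac{c_3}{2}R^2 .
\end{equation}
The sublevel sets of $V$ are bounded, by~\eqref{eq:R1} and the radial unboundedness of $\Phi$. Solutions are therefore bounded, defined for all $t\ge0$, and Lipschitz in time. It follows that $g^2+R^2$ is integrable and uniformly continuous. Hence it tends to zero, which proves~\eqref{eq:limit}.

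A local minimizer $u^\circ$ that is an isolated stationary point is a strict local minimizer. The state with $u=u^\circ$ and $R=0$ is an equilibrium. Near it, $V-\Phi(u^\circ)$ is positive definite and the right-hand side of~\eqref{eq:V} is negative definite. This proves asymptotic stability.

On the test problem, the closed loop is linear. For $\theta=0$, all solutions in the subspace $\{\sum_i\zeta_i=0\}$ tend to zero, so $J$ is Hurwitz there. This subspace has codimension $\kappa$ and contains $\im J$, so it is complementary to $\ker J$. Thus (R2) holds with $\rank P=\kappa$. Property (R1) follows from boundedness, \eqref{eq:limit}, and linearity in $\theta$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:lower}}\label{sec:lower}

Let $\kappa_j\le\kappa\le r$, and choose $W\supseteq\im(\Gamma O_jP)$ of dimension $\kappa$. Equation~\eqref{eq:flow} factors the identity map of $Z(\cV)$ through $\R^{\cC}$. The Cauchy--Binet expansion of its determinant has a nonzero term. Hence there is a set $\cI$ of $\rho(N-1)$ channels such that
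\begin{enumerate}[label=(\alph*)]
\item the vectors $D_e$, $e\in\cI$, are linearly independent;
\item the map $\theta\mapsto(m_e(\theta))_{e\in\cI}$ is injective on $Z(\cV)$.
\end{enumerate}
If $\rho=0$, both statements hold with $\cI=\emptyset$.

Fix $\emptyset\ne U\subsetneq\cV$. The vectors $D_e$ with $e\in\cI[U]$ lie in $Z(U)$. By (a), $|\cI[U]|\le\rho(|U|-1)$, which is the left inequality in~\eqref{eq:adm}.

Both $\Theta_U$ and $Z(U)$ lie in the space of zero-mean vectors supported on $U$, whose dimension is $r(|U|-1)$. Lemma~\ref{lem:silent} thus gives
\begin{align*}
\dim(\Theta_U\cap Z(U))&\ge r|U|-\out(U)+\rho(|U|-1)-r(|U|-1)\\
&=\rho(|U|-1)+r-\out(U).
\end{align*}
On this intersection, all signals outside $\cC[U]$ vanish. By (b), the signals in $\cI[U]$ alone determine $\theta$ there. The dimension is therefore at most $|\cI[U]|$, which is the right inequality in~\eqref{eq:adm}. \hfill$\blacksquare$

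\section{Multi-robot Surveillance}\label{sec:robots}

We now evaluate the index for planar robots, so that $d=2$. Robot $i$ has position $x_i\in\R^2$ and dynamics $\dot x_i=-x_i+u_i$. It watches an intruder at $\theta_i'$ and wants the barycenter $\sigma(x)=\bar x$ near a site $\theta_i''$:
\[
f_i(x_i,\sigma)=\tfrac12\norm{x_i-\theta_i'}^2+\tfrac12\norm{\sigma-\theta_i''}^2 .
\]
As in~\cite{source}, each robot must also estimate the barycenter. We therefore read Definition~\ref{def:regular} with the output $(x_i,\hat\sigma_i)$ in place of $x_i$.

At the optimum, $x_i-\theta_i'+\sigma=\bar\theta''$ and $2\sigma=\bar\theta'+\bar\theta''$. Consequently,
\[
Y_i:=\col(\hat\sigma_i-x_i+\theta_i',\ \hat\sigma_i+x_i-\theta_i')
\]
equals $\bar\theta$ there, and for fixed $\theta_i$ it is an invertible affine function of the output. These are the only properties of the test problem used for Theorem~\ref{th:lower}. Thus $\ks$ is the exact answer for this task as well.

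Table~\ref{tab} lists the values for six robots, the team size used in~\cite{source}. The first three rows come from Corollary~\ref{cor:broadcast}, and the last is checked in Appendix~\ref{app:cor}. The law of~\cite{source} uses $k=4$ and four conserved quantities on all these graphs. It is optimal on the directed ring and on the line. Joining the two ends of the line halves the number required.

\begin{table}[h]
\centering
\caption{The index $\ks$ for six planar robots broadcasting $k$ numbers each.}\label{tab}
\begin{tabular}{lccc}
\hline
Graph&$k=4$&$k=5$&$k=6$\\
\hline
Directed ring&4&3&1\\
Line&4&2&0\\
Undirected ring&2&0&0\\
Complete bipartite $K_{3,3}$&1&0&0\\
\hline
\end{tabular}
\end{table}

Finally, consider an Erd\H{o}s--R\'enyi graph with a fixed edge probability in $(0,1)$, and fix any $d$. With probability tending to one as $N\to\infty$, every two robots have at least $2d$ common neighbors and no robot is adjacent to all others. The graph is then $2d$-connected. Parts (i) and (iv) of Corollary~\ref{cor:broadcast} give $\ks=1$ for $k=2d$: one scalar constraint is both necessary and sufficient.

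\section{Conclusion}

We determined, for every network of scalar channels, the least number of conserved quantities of a regular law for aggregative feedback optimization. The same number bounds the bias rank of every agent from below, and \algo/ attains it with nonlinear plants and nonconvex costs. We leave open whether it can be attained without an offline design, and how it changes when some internal states may grow.

\appendices

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}

We use Rado's theorem~\cite{rado}: one can pick linearly independent vectors, one from each member of a finite family of subspaces, if and only if every subfamily of $t$ members spans a space of dimension at least $t$.

\emph{Step 1: property (P1).} Let $\cI'\subseteq\cI$, and let $U_1,\dots,U_l$ be the connected components of the hypergraph with edges $\cV_e$, $e\in\cI'$. Since $Z(U)+Z(U')=Z(U\cup U')$ whenever $U$ and $U'$ intersect,
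\[
\dim\sum_{e\in\cI'}Z(\cV_e)=\sum_{t=1}^l\rho(|U_t|-1)\ge\sum_{t=1}^l|\cI[U_t]|\ge|\cI'| .
\]
Here we used~\eqref{eq:adm}, or the size of $\cI$ if $U_t=\cV$. Rado's theorem gives $\rho(N-1)$ independent vectors $D_e\in Z(\cV_e)$, which form a basis of $Z(\cV)$.

\emph{Step 2: a generic rank bound.} For nonempty $S\subseteq\cV$, let $M_S(b)$ be the matrix of the linear system
\begin{equation}\label{eq:elem}
m_e-b_e\T y_i=0\qquad(e\notin\cI,\ i\in S\cap\cV_e).
\end{equation}
Its unknowns are the $y_i$, $i\in S$, and the $n_S$ signals $m_e$ that appear in it. Put $\ell(S):=n_S+r(|S|-1)$. Choose $b$ in the dense open set where all the matrices $M_S(b)$ have their maximal rank. We claim that each $S$ has a partition $\mathcal P$ with
\begin{equation}\label{eq:rank}
\rank M_S(b)=\sum_{Q\in\mathcal P}\ell(Q).
\end{equation}
This is a form of Whiteley's theorem on scene analysis~\cite{whiteley}. For completeness we prove it, by induction on $|S|$.

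If all $y_i$ coincide in every solution of~\eqref{eq:elem}, the solution space has dimension $r$ and the rank is $\ell(S)$. This covers $|S|=1$. Otherwise, fix a solution $(m,y)$ and a vector $c$ such that the numbers $t_i:=c\T y_i$ are not all equal. Let $\omega$ be a relation among the rows, so that
\[
\sum\nolimits_i\omega_{e,i}=0\ \text{ for each }e,\qquad\sum\nolimits_e\omega_{e,i}b_e=0\ \text{ for each }i .
\]
Then also $\sum_e\omega_{e,i}m_e=0$ for each $i$. For small $s$, put $b_e^s:=b_e+sm_ec$ and $y_i^s:=y_i/(1+st_i)$. Direct substitution shows that $(m,y^s)$ is in the kernel of $M_S(b^s)$ and that $\omega$ is in its left kernel.

The rank of $M_S$ is constant near $b^s$, so $(m,y^s)$ extends to a kernel vector depending smoothly on the coefficients. Differentiate the kernel equation with respect to $b_e$ in the direction $c$, and multiply by $\omega\T$. This yields
\[
\sum\nolimits_i\omega_{e,i}\frac{t_i}{1+st_i}=0\qquad\text{for each $e$ and all small }s .
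\]
The functions $s\mapsto t/(1+st)$, for distinct $t\ne0$, are linearly independent. Hence $\sum_{i:\,t_i=t}\omega_{e,i}=0$ for every $t\ne0$. The same holds for $t=0$ because $\sum_i\omega_{e,i}=0$.

Thus every relation splits into relations on the level sets $S_t:=\{i\mid t_i=t\}$. It follows that $\rank M_S=\sum_t\rank M_{S_t}$, and the induction hypothesis gives~\eqref{eq:rank}.

\emph{Step 3: property (P2).} Let $\emptyset\ne Q\subsetneq\cV$ and $U:=\cV\setminus Q$. Exactly $k(Q)+\out(U)$ channels have an audience that meets $Q$, and $\rho(N-1)-|\cI[U]|$ of them belong to $\cI$. By the right inequality in~\eqref{eq:adm},
\begin{align*}
\ell(Q)&=k(Q)+\out(U)+|\cI[U]|-\rho(N-1)+r(|Q|-1)\\
&\ge k(Q)+r+\rho(|U|-1)-\rho(N-1)+r(|Q|-1)=k(Q)+\kappa|Q| .
\end{align*}
Moreover, $\ell(\cV)=k(\cV)+\kappa(N-1)$. Let $L_i$ be the span of the linear forms in~\eqref{eq:elem} that belong to agent $i$. By~\eqref{eq:rank}, for every agent $j$ and every nonempty $S$,
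\[
\dim\sum_{i\in S}L_i\ge k(S)+\kappa|S\setminus\{j\}| .
\]

Select $k_i+\kappa$ forms in each $L_i$. For fixed $j$, require that deleting the last $\kappa$ forms of agent $j$ leaves an independent family. By Rado's theorem, this is a nonempty Zariski-open condition on the selection. Hence one selection meets it for all $j$ at once.

The selected forms vanish on the $r$-dimensional space $\{y_i=\eta,\ m_e=b_e\T\eta\}$, whose codimension is $\ell(\cV)$. Since $\ell(\cV)$ of them are independent, this space is their common kernel. There are $\ell(\cV)+\kappa$ forms, so their relations form a space of dimension $\kappa$.

Write a basis of the relations as the rows of $[\Omega_1\ \cdots\ \Omega_N]$, with $\Omega_i\in\R^{\kappa\times(k_i+\kappa)}$. The forms of the agents other than $i$ are independent, so $\Omega_i$ has full row rank. Complete $\Omega_i$ to an invertible matrix and apply it to the forms of agent $i$. The rows of $\Omega_i$ give $\Lambda_i$, under a fixed identification of $\R^\kappa$ with $W$, and the other $k_i$ rows give $E_i$. The common kernel is unchanged, and $\sum_i\Lambda_i\equiv0$. \hfill$\blacksquare$

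\section{Proof of Lemma~\ref{lem:stab}}\label{app:stab}

Consider a linear system $\dot q=A_0q+\sum_iB_i\omega_i$ with local outputs $C_iq$. Its \emph{fixed modes} are the eigenvalues shared by all matrices $A_0+\sum_iB_iG_iC_i$, as the real gains $G_i$ vary. By~\cite{wang}, local linear dynamic compensators from $C_iq$ to $\omega_i$ can make the closed loop Hurwitz if and only if all fixed modes have negative real part.

Apply this to $\dot\xi_i=\omega_i$, $\dot\zeta_i=\Lambda_i$ on the state space $\{(\xi,\zeta)\mid\sum_i\zeta_i=0\}$, with the outputs $\varepsilon_i$ at $v=0$. With zero gains the system matrix is nilpotent, so zero is the only possible fixed mode. With $\omega_i=\varepsilon_i$, the kernel of the system matrix consists of the states where all $\varepsilon_i$ and $\Lambda_i$ vanish. It is trivial by the uniqueness in~\eqref{eq:static}. Hence there are no fixed modes. The state-space matrices of the resulting compensators form the $K_i$. \hfill$\blacksquare$

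\section{Proof of Lemma~\ref{lem:err}}\label{app:err}

By Lemma~\ref{lem:stab}, there are $\lambda\in(0,\delta_2/2]$ and a quadratic norm $\norm\cdot_*$ on $\cS$ with $\norm{e^{At}z}_*\le e^{-\lambda t}\norm z_*$. Let $\varphi_t(x,u)$ be the flow of the stacked plants under the constant input $u$. Define
\[
R_x:=\sup_{t\ge0}e^{\lambda t}\norm{\varphi_t(x,u)-h(u)},\qquad R_\sigma:=\norm{\tilde\sigma},\qquad R_z:=\norm{\tilde z}_* .
\]
Assumption~\ref{ass:plant} gives $\norm{\tilde x}\le R_x\le\delta_1\norm{\tilde x}$. The supremum can be restricted to $[0,\tau]$, where $\delta_1e^{-\delta_2\tau/2}\le1$. Gr\"onwall's inequality then shows that $R_x$ is globally Lipschitz in $(x,u)$. Also, $R_x(\varphi_t(x,u),u)\le e^{-\lambda t}R_x(x,u)$.

Next, $\norm{\dot x}$ is bounded by a multiple of $R_x$, and $\norm{y_i-\bar v}$ by a multiple of $R_z$. Furthermore, $\bar v'=\sigma(x)$, and $v$ is a globally Lipschitz function of $(x,\hat\sigma)$. Hence, for some $c>0$ independent of the gains, almost everywhere
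\begin{align*}
\dot R_x&\le-\lambda R_x+c\norm{\dot u},\\
\dot R_\sigma&\le-R_\sigma+c(R_x+R_z),\\
\dot R_z&\le-(\lambda/\alpha_2)R_z+c(R_x+R_\sigma+R_z).
\end{align*}
Put $\gamma:=(2c^2+c+1)/\lambda$, $\bar\alpha_2:=1/\gamma$, and $R:=\gamma R_x+2cR_\sigma+R_z$. Then~\eqref{eq:R1} holds. For $\alpha_2<\bar\alpha_2$ we obtain $\dot R\le-R_x-cR_\sigma-R_z+\gamma c\norm{\dot u}$, which gives~\eqref{eq:R2}.

Finally,
\[
\nabla_{x_i}F(x)=\nabla_1f_i(x_i,\sigma(x))+\nabla\phi_i(x_i)\frac1N\sum_{j=1}^N\nabla_2f_j(x_j,\sigma(x)).
\]
Since $\nabla f_j$ is Lipschitz and $\nabla\phi_i$ is bounded, the bracket in~\eqref{eq:u} differs from this by at most a multiple of $R_\sigma+R_z$. Likewise, $\norm{\nabla F(x)-\nabla F(h(u))}$ is at most a multiple of $R_x$. As $\nabla h$ is bounded and $\nabla\Phi(u)=\nabla h(u)\nabla F(h(u))$, inequality~\eqref{eq:R3} follows. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:silent}}\label{app:silent}

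We may assume $n:=r|U|-\out(U)>0$. Fix $s>0$ and replace $\dot\chi_i$ by $s\chi_i$ in the linearized state and signal equations. Look for solutions with $(\chi_i,\theta_i)=0$ for $i\notin U$ and $m_e=0$ for $e\notin\cC[U]$.

The equations of the agents outside $U$ then hold automatically. Let $n_\chi$ be the total state dimension in $U$. The agents in $U$ impose $n_\chi+|\cC[U]|+\out(U)$ equations on $n_\chi+|\cC[U]|+r|U|$ unknowns. The solution space thus has dimension at least $n$.

Every solution satisfies $\chi=(sI-J)^{-1}B\theta$ and is therefore determined by $\theta$. So we can choose $n$ solutions whose vectors $\theta$ are orthonormal. Let $s\downarrow0$ along a sequence on which these vectors converge. By~\eqref{eq:Xi}, the limits are $n$ orthonormal vectors $\theta$ whose nominal rest points have the same vanishing components. For any $j\notin U$, these rest points satisfy $\bar\theta=Y_j=0$. Hence all $n$ vectors lie in $\Theta_U$. \hfill$\blacksquare$

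\section{Proof of Lemma~\ref{lem:flow}}\label{app:flow}

Let $\pi$ be the orthogonal projection onto $W^\perp$. Regard $\chi$, $m$, and $\theta$ as independent variables. The rest points are the solutions of the linearized state and signal equations with $\dot\chi=0$. By~\eqref{eq:bias}, the linear map $\pi(\sum_i\theta_i-NY_j)$ vanishes on them. It is therefore a combination of these equations:
\[
\pi\Big(\sum\nolimits_i\theta_i-NY_j\Big)=\sum\nolimits_i\Psi_i\qquad\text{for all }(\chi,m,\theta),
\]
where $\Psi_i$ is a combination of the equations of agent $i$ with coefficients in $W^\perp$.

The variables $(\chi_i,\theta_i)$ occur only in $\Psi_i$, and $m_e$ occurs in $\Psi_i$ only if $i\in\cV_e$. The left-hand side contains no signals. Comparing coefficients gives
\[
\Psi_i=\pi\theta_i-\sum_eD_{e,i}m_e\quad(i\ne j),\qquad\Psi_j=\pi\theta_j-N\pi Y_j-\sum_eD_{e,j}m_e,
\]
with $D_{e,i}\in W^\perp$, $D_{e,i}=0$ for $i\notin\cV_e$, and $\sum_iD_{e,i}=0$. Thus $D_e\in Z(\cV_e)$. At the nominal rest point of $\theta\in Z(\cV)$ we have $\Psi_i=0$, $Y_j=\bar\theta=0$, and $\pi\theta_i=\theta_i$. This proves~\eqref{eq:flow}. \hfill$\blacksquare$

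\section{Proof of Corollaries~\ref{cor:broadcast} and~\ref{cor:wires}}\label{app:cor}

In a broadcast network, let $\cI$ contain $\rho-a_i$ channels of agent $i$, so that $a(\cV)=\rho$. Given $\emptyset\ne U\subsetneq\cV$, let $X$ be the set of its members heard outside $U$, and let $T:=U\setminus X$. Then $X\ne\emptyset$, $\out(U)=k|X|$, and $|\cI[U]|=\rho|T|-a(T)$. Condition~\eqref{eq:adm} becomes
\begin{equation}\label{eq:bc}
-\rho(|X|-1)\le a(T)\le(k-r)|X|+\kappa(|X|-1).
\end{equation}
Any integers $a_i\ge0$ with sum $\rho$ define a set $\cI$ and satisfy the left inequality. The right inequality is automatic when $T=\emptyset$.

(i) If $T\ne\emptyset$, deleting $X$ separates $T$ from $\cV\setminus U$, so $|X|\ge\Delta$. Any $a\ge0$ with sum $\rho$ therefore works if
\begin{equation}\label{eq:suff}
\rho\le(k-r)\Delta+\kappa(\Delta-1),
\end{equation}
that is, if $\Delta(k-r+\kappa)\ge r$. Conversely, let all degrees equal $\Delta$, and sum the right inequality in~\eqref{eq:bc} over the sets $U=\cV\setminus\{i\}$. Each has $|X|=\Delta$, and each agent lies in $N-\Delta-1$ of the sets $T$. This gives~\eqref{eq:regular}. The left side of~\eqref{eq:suff} thus exceeds the right side by at most $\rho(\Delta+1)/N$. If $N>r(\Delta+1)$, integrality yields~\eqref{eq:suff}.

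(ii) The necessity of~\eqref{eq:regular} was just shown. For sufficiency, take $a_i=\lfloor i\rho/N\rfloor-\lfloor(i-1)\rho/N\rfloor$. A set $T$ avoids some agent outside $U$ and its in-neighbors, so it lies within $N-\Delta-1$ consecutive agents. Hence $a(T)\le\lceil\rho(N-\Delta-1)/N\rceil$. Now~\eqref{eq:bc} follows from~\eqref{eq:regular}, because $|X|\ge\Delta$ when $T\ne\emptyset$.

(iii) Let $U$ consist of one side of the bridge and the opposite endpoint. Then $T$ is that side and $|X|=1$, so $a(T)\le k-r$. Adding the bounds for the two sides gives $\rho\le2(k-r)$, that is, $\kappa\ge6d-2k$. On a line with $\rho\le2(k-r)$, take $a_1=\min\{\rho,k-r\}$, $a_N=\rho-a_1$, and $a_i=0$ otherwise. If $T$ contains at most one end, then $a(T)\le k-r$. If it contains both, then $|X|\ge2$. In either case~\eqref{eq:bc} holds.

(iv) Suppose $k=r$ and $\kappa=0$. Then $\rho-a_i\le k$ forces $a\ge0$. Let $U$ consist of agent $i$ and its out-neighbors. This set is proper and $i\in T$, so $a_i\le a(T)\le0$. Thus $a=0$, which contradicts $a(\cV)=r$.

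For the last row of Table~\ref{tab}, note that in $K_{3,3}$ a nonempty $T$ has $|T|\le2$ and $|X|\ge3$. Choosing $a_i\in\{0,1\}$ satisfies~\eqref{eq:bc} for $(k,\kappa)=(4,1)$, and for $\kappa=0$ when $k\ge5$. Part (iv) excludes $(4,0)$.

We turn to Corollary~\ref{cor:wires}. Let $q_i$ count the channels of $\cI$ incident to agent $i$. For $U=\cV\setminus\{i\}$, the right inequality in~\eqref{eq:adm} reads $q_i-\rho\le\out(U)-r$, and $\out(U)$ is the number of channels entering $i$. Summing over $i$ gives
\[
|\cC|\ge2\rho(N-1)+\kappa N=4d(N-1)-\kappa(N-2).
\]
To attain this bound, take $\kappa$ copies of a directed ring and $\rho$ copies of a line with channels in both directions. Let $\cI$ consist of the forward channels of the lines. If $U$ splits into $t$ intervals of the line, the middle term of~\eqref{eq:adm} equals $\rho(t-1)$, while $\out(U)\ge\kappa+\rho t$. Hence~\eqref{eq:adm} holds. \hfill$\blacksquare$

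\end{document}
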